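\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{booktabs}

\newcommand{\setX}{\mathsf{X}}
\newcommand{\setZ}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\myd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\thm}{\widehat\theta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary convergence proof for\\ particle stochastic approximation EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Lindholm and Lindsten that particle stochastic approximation EM (PSAEM), with any fixed number $N\geq2$ of particles, converges almost surely to the set of stationary points of the likelihood. The proof follows the free energy of a running average of smoothing distributions, and consists of three one-step inequalities that are summed over the iterations. It needs no coupling, Poisson equation, martingale convergence theorem, Sard's theorem or general result on stochastic approximation. The required properties of the particle Gibbs kernel are read off from the density of one run of the conditional particle filter. Our assumptions are implied by the original ones; in particular, the M-step only has to be Lipschitz continuous.
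\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{aximum} likelihood learning of a nonlinear dynamical system requires integration over an unobserved state trajectory. The systems in question are state-space models
\begin{equation}\label{eq:ssm}
x_0\sim p(x_0),\qquad x_t\sim p_\theta(x_t\mid x_{t-1}),\qquad y_t\sim p_\theta(y_t\mid x_t),\qquad t=1,\dots,T,
\end{equation}
where the states lie in $\setX\subset\mathbb{R}^m$, their densities refer to Lebesgue measure, and $\theta\in\Theta\subset\mathbb{R}^p$ is unknown. Particle stochastic approximation EM (PSAEM, \cite{LL,Lindsten13}) replaces the integration in each EM iteration by a single step of particle Gibbs with ancestor sampling (PGAS, \cite{LJS}), and averages the resulting sufficient statistics over the iterations.

Lindholm and Lindsten \cite[Theorem~2]{LL} showed that this procedure converges even though the number of particles stays fixed. Their proof verifies the conditions of a general theorem by Kuhn and Lavielle \cite{KuhnL}, which in turn rests on a substantial part of stochastic approximation theory. In this paper we prove the result directly. Apart from basic calculus and probability, we rely on two textbook properties of the Kullback--Leibler divergence $\KL{q}{q'}=\int\log(\myd q/\myd q')\,\myd q$ between probability measures \cite{CT}. It is convex in $q$, and it obeys Pinsker's inequality
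\begin{equation}\label{eq:pinsker}
\|qf-q'f\|^2\leq 2\|f\|_\infty^2\,\KL{q}{q'}.
\end{equation}
Here $f$ is any bounded measurable scalar or vector function, $qf=\int f\,\myd q$, $\|\cdot\|$ is the Euclidean norm, and $\|f\|_\infty=\sup_x\|f(x)\|$.

\section{Problem formulation and conceptual solution}\label{sec:problem}

The data $y=y_{1:T}$ are fixed throughout. We write $x=x_{0:T}$ for a trajectory in $\setZ=\setX^{T+1}$, $L(\theta)=\log p_\theta(y)$ for the log-likelihood, and $\pi_\theta=p_\theta(\,\cdot\mid y)$ for the smoothing distribution. The goal is to show that the PSAEM iterates approach
\[
\mathcal{L}=\{\theta\in\Theta:\nabla_\theta\, p_\theta(y)=0\}=\{\theta\in\Theta:\nabla L(\theta)=0\}.
\]
As in \cite[Theorem~2]{LL}, the model is an exponential family,
\begin{equation}\label{eq:exp}
p_\theta(x,y)=H(x)\exp Q(S(x),\theta),\qquad Q(s,\theta)=\langle s,\phi(\theta)\rangle-\psi(\theta),
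\end{equation}
with a bounded statistic $S:\setZ\to\mathbb{R}^\ell$. The M-step returns a maximizer $\thm(s)$ of $Q(s,\cdot)$. One iteration of exact EM therefore changes the statistic $s$ by
\[
h(s)=\pi_{\thm(s)}S-s.
\]

Our main tool is the free energy of Neal and Hinton \cite{NH}. For a finite mixture $q$ of smoothing distributions it is
\begin{equation}\label{eq:F}
F(q,\theta)=L(\theta)-\KL{q}{\pi_\theta}=Q(qS,\theta)-\int q(x)\log\frac{q(x)}{H(x)}\,\myd x .
\end{equation}
The last integral is finite because $S$ is bounded, and it does not involve $\theta$. Hence
\begin{equation}\label{eq:max}
F(q,\thm(qS))\geq F(q,\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}

The idea is as follows. Where PSAEM averages sampled statistics into $s_k$, we average the smoothing distributions themselves, with the same step lengths, into a mixture $q_k$. By convexity, each iteration raises $\max_\theta F(q_k,\theta)$ by at least a multiple of the step length times $\|h(s_k)\|^2$, less an error that is \emph{quadratic} in $s_k-q_kS$. These errors have a finite sum because PGAS forgets its input geometrically fast. Since the free energy is bounded, $h(s_k)$ is forced to zero.

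\section{Related work and contributions}

The proof in \cite{LL} establishes Lipschitz continuity of the PGAS kernel by coupling two conditional particle filters. It takes uniform ergodicity from \cite{LDM}, extends the continuity to all powers of the kernel, and then applies \cite[Theorem~1]{KuhnL}. That theorem treats the Markovian noise by the Poisson equation method of \cite{BMP} and reduces the problem to the convergence theorem of Delyon, Lavielle and Moulines \cite{DLM}. There the Lyapunov function is $-L\circ\thm$, and its critical values are controlled by Sard's theorem. This is the reason why $\ell$ derivatives of $L$ and $\thm$ are assumed.

A more direct analysis of stochastic approximation with Markovian noise is due to Karimi et al.\ \cite{KMMW}. It has been adapted to stochastic approximation EM by Gruffaz et al.\ \cite{GKDG} and to particle Gibbs score ascent by Cardoso et al.\ \cite{CJLMO}, who also derive Lipschitz bounds for particle Gibbs kernels from those of their building blocks. This analysis still goes through the Poisson equation. It also asks for regularly decreasing step lengths and for a Lyapunov function that has a Lipschitz gradient and decreases at a rate comparable to $\|h\|^2$. These conditions are not among the hypotheses of \cite{LL}.

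Several of our ingredients are borrowed. Telescoping the optimal value of an averaged surrogate is the method of Mairal \cite{Mairal}, whose nonconvex result concerns independent data and step lengths with $\sum_k\gamma_k^2\sqrt{k}<\infty$; see \cite{Lyu} for Markovian data. Subtracting an averaged noise sequence from the iterates is a known device in stochastic fixed-point iterations \cite{BC,Chandak}. The passage from a weighted sum of squares to a limit, without Sard's theorem, is standard \cite{BT,Mairal}. The invariance of PGAS is due to \cite{LJS}. We reprove it for completeness, using the extended-space argument of \cite{ADH} in its backward sampling form (see also \cite{CS}).

The contribution of this paper is the way these pieces are joined. We apply the surrogate argument to the mixtures $q_k$, which makes the noise enter quadratically and removes the need to differentiate a Lyapunov function. We then control the Markovian noise by a single scalar recursion for its worst-case bias. Table~\ref{tab:compare} compares the two proofs.

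\begin{table}[ht]
\centering
\caption{The tools used for each part of the convergence proof.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & In \cite{LL} and the results it invokes & Here\\
\midrule
Continuity of PGAS & Maximal couplings of two particle filters & The density \eqref{eq:J} is Lipschitz\\
Ergodicity of PGAS & The ergodicity theorem of \cite{LDM} & The same density is bounded below\\
Markovian noise & Kernel powers, Poisson equation, martingales & The recursions \eqref{eq:beta} and \eqref{eq:e}\\
Convergence & Stochastic approximation theorem, Sard's theorem & The convexity inequality \eqref{eq:W}\\
\bottomrule
\end{tabular}
\end{table}

\section{Particle stochastic approximation EM}

\subsection{The PGAS kernel}

Fix $N\geq2$. The Markov kernel $\Pi_\theta(x',\cdot)$ is the law of the output of Algorithm~\ref{alg:pgas}, which is \cite[Algorithm~1]{LL}. We write $\Pi_\theta f(x')=\int f(x)\,\Pi_\theta(x',\myd x)$.

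\begin{algorithm}[ht]
\caption{One PGAS step from the reference trajectory $x'$}
\label{alg:pgas}
\begin{algorithmic}[1]
\State Put $x_t^N=x_t'$ for all $t$. The weights are $w_0^i=1$ and $w_t^i=p_\theta(y_t\mid x_t^i)$ for $t\geq1$.
\State Sample $x_0^1,\dots,x_0^{N-1}$ independently from $p(x_0)$.
\For{$t=1,\dots,T$}
\State\label{line:free} Independently for $i<N$, choose $a_t^i=j$ with probability $\propto w_{t-1}^j$, and then $x_t^i\sim p_\theta(\,\cdot\mid x_{t-1}^{a_t^i})$.
\State\label{line:as} Choose $a_t^N=j$ with probability $\propto w_{t-1}^j\,p_\theta(x_t^N\mid x_{t-1}^j)$.
\EndFor
\State Choose $c_T=j$ with probability $\propto w_T^j$, and trace its ancestry by $c_{t-1}=a_t^{c_t}$.
\State \Return $(x_0^{c_0},\dots,x_T^{c_T})$.
\end{algorithmic}
\end{algorithm}

\subsection{The PSAEM recursion}

The step lengths $\gamma_k\in[0,1]$ are deterministic and satisfy
\begin{equation}\label{eq:gamma}
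\gamma_1=1,\qquad \sum_{k\geq1}\gamma_k=\infty,\qquad \Gamma:=\sum_{k\geq1}\gamma_k^2<\infty .
\end{equation}
From arbitrary $X_0\in\setZ$ and $\theta_0\in\Theta$, PSAEM for exponential families computes, for $k\geq1$,
\begin{equation}\label{eq:psaem}
X_k\sim\Pi_{\theta_{k-1}}(X_{k-1},\cdot),\qquad s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(X_k),\qquad \theta_k=\thm(s_k).
\end{equation}
Each $X_k$ is a whole trajectory. Since $\gamma_1=1$, the value $s_0$ plays no role, and every $s_k$ with $k\geq1$ lies in the closed convex hull $K$ of $S(\setZ)$. This set is compact and contains $qS$ for every probability measure $q$ on $\setZ$.

\section{Convergence}

\subsection{Theoretical results}

We work under the following assumptions.
\begin{enumerate}[({B}1)]
\item $\Theta$ is open, $L$ is differentiable, and \eqref{eq:exp} holds with $S$ bounded and measurable.
\item For each $s\in K$, the point $\thm(s)$ maximizes $Q(s,\cdot)$ over $\Theta$, and the map $\thm:K\to\Theta$ is Lipschitz continuous.
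\item $\setX$ is compact. The densities $p_\theta(x_t\mid x_{t-1})$ and $p_\theta(y_t\mid x_t)$ are bounded, bounded away from zero, and Lipschitz continuous in $\theta$, with constants that do not depend on $\theta$, $t$, $x_{t-1}$ or $x_t$.
\end{enumerate}

\textit{Remark:} These follow from the hypotheses (A1)--(A3) and (A5) of \cite[Theorem~2]{LL}. Indeed, (A3) states that $\setX$ is compact and $S$ is continuous. Together with (A1) this gives (B1), and together with (A5) it gives (B3). It also shows that the convex hull of $S(\setZ)$ is compact, and hence equal to $K$. By (A1) and (A2), $\thm$ is continuously differentiable on an open set containing this compact convex set, which gives (B2).

The first theorem collects everything we need to know about the sampler and its target. Part (c) is \cite[Theorem~1]{LL}.

\begin{theorem}[Properties of PGAS]\label{thm:pgas}
Assume (B3) and $N\geq2$. There are a nonzero measure $\nu$ on $\setZ$ and a constant $C$ such that, for all $\theta,\theta'\in\Theta$, all $x\in\setZ$ and all bounded measurable $f:\setZ\to\mathbb{R}$,
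\begin{enumerate}[(a)]
\item $\pi_\theta\Pi_\theta=\pi_\theta$;
\item $\Pi_\theta(x,\cdot)\geq\nu$;
\item $\|\Pi_\theta f-\Pi_{\theta'}f\|_\infty\leq C\|f\|_\infty\|\theta-\theta'\|$;
\item $\KL{\pi_\theta}{\pi_{\theta'}}\leq C\|\theta-\theta'\|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:pgas}.
\end{proof}

By the remark above, the second theorem contains \cite[Theorem~2]{LL}.

\begin{theorem}[Convergence of PSAEM]\label{thm:conv}
Assume (B1)--(B3), $N\geq2$ and \eqref{eq:gamma}. The iterates \eqref{eq:psaem} satisfy
\begin{equation}\label{eq:main}
\sum_{k\geq1}\gamma_{k+1}\,\E\|h(s_k)\|^2\leq C\,\Gamma,
\end{equation}
where $C$ depends on neither the step lengths nor the initialization. Almost surely, $h(s_k)\to0$ and the distance $d(\theta_k,\mathcal{L})$ tends to zero.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:conv}. It carries out the plan of Section~\ref{sec:problem}.
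\end{proof}

\subsection{Practical considerations}

Consecutive step lengths are never compared in the proof, so the schedule need not be monotone. The proof of \eqref{eq:main} does not use $\sum_k\gamma_k=\infty$ either. Setting $\gamma_k=0$ for $k>n$ therefore gives a bound for a run of $n$ iterations,
\[
\min_{1\leq k<n}\E\|h(s_k)\|^2\leq C\,\frac{\gamma_1^2+\dots+\gamma_n^2}{\gamma_2+\dots+\gamma_n}.
\]
The sampler enters only through Theorem~\ref{thm:pgas}, so any kernel with properties (a)--(c) may replace PGAS. On the other hand, our constants depend on $N$ and $T$ in a crude way and offer no guidance on the number of particles. For that purpose the quantitative bounds of \cite{LDM} are more informative.

\section{Conclusions}

The convergence of PSAEM follows from three one-step inequalities: one for the bias of the sampler, one for the averaged noise, and one for the free energy. The argument uses less smoothness than the original proof, and it shows that the limit points are fixed points of exact EM. It retains the compactness and strong mixing assumptions of \cite{LL}, and does not address unbounded state spaces.

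\appendices

\section{Proof of Theorem~\ref{thm:conv}, convergence of PSAEM}\label{app:conv}

The letter $C$ denotes finite constants that may change from line to line. They depend only on the model, the data and $N$. Note that $\Gamma\geq1$. For $k\geq1$, define
\[
q_1=\pi_{\theta_1},\qquad q_{k+1}=(1-\gamma_{k+1})q_k+\gamma_{k+1}\pi_{\theta_k},\qquad r_k=q_kS,\qquad e_k=s_k-r_k .
\]
The pair $z_k=(s_k,r_k)\in K^2$ is determined by $X_1,\dots,X_k$, and $\|z_{k+1}-z_k\|\leq C\gamma_{k+1}$.

For $z=(s,r)\in K^2$ we abbreviate $\Pi_z=\Pi_{\thm(s)}$ and $\pi_z=\pi_{\thm(s)}$. By (B2), Theorem~\ref{thm:pgas}(c,d) and \eqref{eq:pinsker}, there is a $D>0$ such that
\begin{equation}\label{eq:lip}
\|\Pi_zf-\Pi_{z'}f\|_\infty+|\pi_zf-\pi_{z'}f|\leq D\|f\|_\infty\|z-z'\|.
\end{equation}
In particular, $h$ is Lipschitz continuous on $K$.

We first measure how far $X_{k+1}$ is from being an exact draw from $\pi_{z_k}$. Put $\varepsilon=\nu(\setZ)\in(0,1]$ and $M=2D/\varepsilon$. Let $\mathcal{F}$ be the class of measurable real functions $(z,x)\mapsto f_z(x)$ on $K^2\times\setZ$ with
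\[
\|f_z\|_\infty\leq1,\qquad \|f_z-f_{z'}\|_\infty\leq M\|z-z'\|\qquad\text{for all }z,z'.
\]
Write $\bar f_z=f_z-\pi_zf_z$, and define the worst-case bias $\beta_k=\sup_{f\in\mathcal{F}}|\E\bar f_{z_k}(X_{k+1})|\leq2$.

\begin{lemma}\label{lem:bias}
$\sum_{k\geq1}\beta_k^2\leq C\,\Gamma$.
\end{lemma}
\begin{proof}
Let $\rho=1-\varepsilon/2$. Given $f\in\mathcal{F}$, set $g_z=\Pi_zf_z-\nu f_z$. By Theorem~\ref{thm:pgas}(b), $\Pi_z(x,\cdot)-\nu$ is a nonnegative measure of mass $1-\varepsilon$. Thus $\|g_z\|_\infty\leq1-\varepsilon\leq\rho$, and by \eqref{eq:lip},
\begin{align*}
\|g_z-g_{z'}\|_\infty&\leq\|(\Pi_z-\nu)(f_z-f_{z'})\|_\infty+\|(\Pi_z-\Pi_{z'})f_{z'}\|_\infty\\
&\leq\big((1-\varepsilon)M+D\big)\|z-z'\|=\rho M\|z-z'\|.
\end{align*}
This means that $g/\rho\in\mathcal{F}$. By Theorem~\ref{thm:pgas}(a) we also have $\bar g_z=\Pi_zf_z-\pi_zf_z=\Pi_z\bar f_z$. Conditioning on $X_0,\dots,X_k$ therefore gives, for $k\geq2$,
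\[
\E\bar f_{z_k}(X_{k+1})=\E\bar g_{z_k}(X_k)=\E\bar g_{z_{k-1}}(X_k)+\E\big[\bar g_{z_k}(X_k)-\bar g_{z_{k-1}}(X_k)\big].
\]
In absolute value, the first term on the right is at most $\rho\beta_{k-1}$. The second is at most $C\gamma_k$, because $\bar g_z(x)$ is $(2M+D)$-Lipschitz in $z$ by \eqref{eq:lip}. Taking the supremum over $f$, we obtain
\begin{equation}\label{eq:beta}
\beta_k\leq\rho\beta_{k-1}+C\gamma_k .
\end{equation}
Convexity of the square turns this into $\beta_k^2\leq\rho\beta_{k-1}^2+C^2\gamma_k^2/(1-\rho)$. Summation yields $(1-\rho)\sum_{k=1}^n\beta_k^2\leq4+C\Gamma$ for every $n$.
\end{proof}

Next we show that $s_k$ stays close to the mean $r_k$ of the mixture.

\begin{lemma}\label{lem:noise}
$\sum_{k\geq1}\gamma_{k+1}\E\|e_k\|^2\leq C\,\Gamma$.
\end{lemma}
\begin{proof}
With $\xi_{k+1}=S(X_{k+1})-\pi_{\theta_k}S$ we have $e_{k+1}=e_k+\gamma_{k+1}(\xi_{k+1}-e_k)$. Both $e_k$ and $\xi_{k+1}$ are bounded, so
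\[
\|e_{k+1}\|^2\leq(1-2\gamma_{k+1})\|e_k\|^2+2\gamma_{k+1}\langle e_k,\xi_{k+1}\rangle+C\gamma_{k+1}^2 .
\]
Now $\langle e_k,\xi_{k+1}\rangle=\bar f_{z_k}(X_{k+1})$ for the function $f_{(s,r)}(x)=\langle s-r,S(x)\rangle$, which is a constant multiple of a member of $\mathcal{F}$. The expectation of this inner product is thus at most $C\beta_k$. Using $2\gamma_{k+1}\beta_k\leq\gamma_{k+1}^2+\beta_k^2$, we get
\begin{equation}\label{eq:e}
2\gamma_{k+1}\E\|e_k\|^2\leq\E\|e_k\|^2-\E\|e_{k+1}\|^2+C(\gamma_{k+1}^2+\beta_k^2).
\end{equation}
Sum over $k$ and apply Lemma~\ref{lem:bias}.
\end{proof}

The third inequality involves no probability.

\begin{lemma}\label{lem:ascent}
For every realization, $\sum_{k\geq1}\gamma_{k+1}\|h(s_k)\|^2\leq C+C\sum_{k\geq1}\gamma_{k+1}\|e_k\|^2$.
\end{lemma}
\begin{proof}
Let $\vartheta_k=\thm(r_k)$ and $W_k=F(q_k,\vartheta_k)=L(\vartheta_k)-\KL{q_k}{\pi_{\vartheta_k}}$. By \eqref{eq:max} and convexity of the divergence,
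\begin{align}
W_{k+1}\geq F(q_{k+1},\vartheta_k)
&\geq L(\vartheta_k)-(1-\gamma_{k+1})\KL{q_k}{\pi_{\vartheta_k}}-\gamma_{k+1}\KL{\pi_{\theta_k}}{\pi_{\vartheta_k}}\nonumber\\
&\geq W_k+\gamma_{k+1}\KL{q_k}{\pi_{\vartheta_k}}-C\gamma_{k+1}\|e_k\|^2.\label{eq:W}
\end{align}
The last step uses Theorem~\ref{thm:pgas}(d) and $\|\theta_k-\vartheta_k\|\leq C\|e_k\|$. Moreover, $W_1\geq F(q_1,\theta_1)=L(\theta_1)$ and $W_n\leq L(\vartheta_n)$. Since $L\circ\thm$ is bounded on $K$, it follows that $W_n-W_1\leq C$ for all $n$. Summing \eqref{eq:W} gives
\[
\sum_{k\geq1}\gamma_{k+1}\KL{q_k}{\pi_{\vartheta_k}}\leq C+C\sum_{k\geq1}\gamma_{k+1}\|e_k\|^2 .
\]
Finally, $h$ is Lipschitz and $h(r_k)=\pi_{\vartheta_k}S-q_kS$, so \eqref{eq:pinsker} shows that
\[
\|h(s_k)\|^2\leq2\|h(r_k)\|^2+C\|e_k\|^2\leq C\,\KL{q_k}{\pi_{\vartheta_k}}+C\|e_k\|^2.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:noise} and~\ref{lem:ascent} prove \eqref{eq:main}. Hence $u_k=\|h(s_k)\|$ satisfies $\sum_k\gamma_{k+1}u_k^2<\infty$ almost surely. Fix a realization for which this holds. The $u_k$ are bounded and $|u_{k+1}-u_k|\leq C\gamma_{k+1}$, so expanding the cube gives
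\[
|u_{k+1}^3-u_k^3|\leq C(\gamma_{k+1}u_k^2+\gamma_{k+1}^2).
\]
The right-hand side is summable, and therefore $u_k$ converges. Its limit must be zero because $\sum_k\gamma_k=\infty$.

Let $s^*\in K$ be any limit point of $(s_k)$, and put $\theta^*=\thm(s^*)$. Then $h(s^*)=0$, that is, $\pi_{\theta^*}S=s^*$. Applying \eqref{eq:max} with $q=\pi_{\theta^*}$, and then Theorem~\ref{thm:pgas}(d), we find
\[
L(\theta)-L(\theta^*)\leq\KL{\pi_{\theta^*}}{\pi_\theta}\leq C\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.
\]
As $\Theta$ is open and $L$ is differentiable, this forces $\nabla L(\theta^*)=0$. By compactness of $K$ and continuity of $\thm$, every subsequence of $(\theta_k)$ thus has a further subsequence that converges to a point of $\mathcal{L}$. Consequently $d(\theta_k,\mathcal{L})\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pgas}, properties of PGAS}\label{app:pgas}

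For a run of Algorithm~\ref{alg:pgas}, let $\sigma_t=\sum_jw_t^j$, let $m_0$ be the initial density $p(x_0)$, and for $t\geq1$ put
\[
m_t(\cdot)=\sum_{j=1}^N\frac{w_{t-1}^j}{\sigma_{t-1}}\,p_\theta(\,\cdot\mid x_{t-1}^j),\qquad
B_t(i,j)=\frac{w_{t-1}^j\,p_\theta(x_t^i\mid x_{t-1}^j)}{\sigma_{t-1}\,m_t(x_t^i)} .
\]

\subsection*{Parts (b)--(d)}

Call a positive function of $\theta$ and further variables \emph{regular} if it is bounded, bounded away from zero and Lipschitz in $\theta$, all uniformly in the further variables. Finite sums, products and quotients of regular functions are regular. So is the integral of a regular function against a finite nonzero measure that does not depend on $\theta$. By (B3), the transition and observation densities are regular.

Let $\omega$ list everything that Algorithm~\ref{alg:pgas} samples: the particles $x_t^i$ with $i<N$, the ancestors $a_t^i$, and $c_T$. Let $\lambda$ be the product of the initial law for each $x_0^i$, Lebesgue measure on $\setX$ for each later particle, and counting measure for each index. This is a finite nonzero measure that depends on neither $\theta$ nor $x'$. With respect to it, $\omega$ has the density
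\begin{equation}\label{eq:J}
J_\theta(x',\omega)=\frac{w_T^{c_T}}{\sigma_T}\prod_{t=1}^T\bigg[B_t(N,a_t^N)\prod_{i<N}\frac{w_{t-1}^{a_t^i}}{\sigma_{t-1}}\,p_\theta\big(x_t^i\mid x_{t-1}^{a_t^i}\big)\bigg],
\end{equation}
which is regular. The output is a function $O(x',\omega)$ that does not involve $\theta$, and
\[
\Pi_\theta f(x')=\int f(O(x',\omega))\,J_\theta(x',\omega)\,\lambda(\myd\omega).
\]
Part (c) follows at once from the Lipschitz continuity of $J_\theta$.

For (b), consider the event $E=\{a_1^1=\dots=a_T^1=c_T=1\}$, which has $\lambda(E)>0$. On $E$ the output is $(x_0^1,\dots,x_T^1)$, which is a function of $\omega$ alone because $N\geq2$. We may therefore take
\[
\nu(\cdot)=(\inf J)\;\lambda\big(\{\omega\in E:(x_0^1,\dots,x_T^1)\in\cdot\,\}\big).
\]

For (d), let $\mu(\myd x)=p(x_0)\,\myd x_{0:T}$. The density $v_\theta$ of $\pi_\theta$ with respect to $\mu$ is the product $\prod_{t=1}^Tp_\theta(x_t\mid x_{t-1})\,p_\theta(y_t\mid x_t)$ divided by its $\mu$-integral, so it is regular. Since $\log u\leq u-1$,
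\[
\KL{\pi_\theta}{\pi_{\theta'}}\leq\int v_\theta\Big(\frac{v_\theta}{v_{\theta'}}-1\Big)\myd\mu=\int\frac{(v_\theta-v_{\theta'})^2}{v_{\theta'}}\,\myd\mu\leq C\|\theta-\theta'\|^2 .
\]

\subsection*{Part (a)}

Let $x'\sim\pi_\theta$. Independently, draw $b=(b_0,\dots,b_T)$ uniformly from $\{1,\dots,N\}^{T+1}$, and give the reference particle at time $t$ the label $b_t$ instead of $N$. Such a relabeling does not change the law of the output. Let $\mathbf{x}$ be the array of all $N(T+1)$ particles, and write $x^c=(x_0^{c_0},\dots,x_T^{c_T})$ for any index sequence $c$. Then $x^b=x'$.

By Bayes' rule, line~\ref{line:free} is equivalent to first drawing $x_t^i\sim m_t$ and then $a_t^i\sim B_t(i,\cdot)$. Line~\ref{line:as} draws the ancestor of the reference particle by the same rule. Neither $m_t$ nor $B_t$ involves earlier ancestors, so we may generate all particles first and all ancestors afterwards, independently given the particles. Conditionally on $(\mathbf{x},b)$, the output therefore has the index sequence $c$ with probability
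\[
A(c)=\frac{w_T^{c_T}}{\sigma_T}\prod_{t=1}^TB_t(c_t,c_{t-1}),
\]
which does not depend on $b$. Inserting the definition of $B_t$ shows that, for every index sequence $c$,
\begin{equation}\label{eq:A}
p_\theta(x^c,y)=A(c)\prod_{t=0}^T\sigma_t\,m_t(x_t^{c_t}).
\end{equation}
By \eqref{eq:A} applied to $b$, the joint density of $(\mathbf{x},b,c)$ is
\[
\frac{p_\theta(x^b,y)}{N^{T+1}p_\theta(y)}\bigg[\prod_{t=0}^T\prod_{i\neq b_t}m_t(x_t^i)\bigg]A(c)
=\frac{A(b)A(c)}{N^{T+1}p_\theta(y)}\prod_{t=0}^T\bigg[\sigma_t\prod_{i=1}^Nm_t(x_t^i)\bigg].
\]
This is symmetric in $b$ and $c$. The output $x^c$ thus has the same law as the input $x^b$, namely $\pi_\theta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{LL}
A.~Lindholm and F.~Lindsten, ``Learning dynamical systems with particle stochastic approximation EM,'' arXiv:1806.09548, 2018.

\bibitem{Lindsten13}
F.~Lindsten, ``An efficient stochastic approximation EM algorithm using conditional particle filters,'' in \emph{Proc. IEEE International Conference on Acoustics, Speech and Signal Processing (ICASSP)}, 2013.

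\bibitem{LJS}
F.~Lindsten, M.~I. Jordan, and T.~B. Sch\"on, ``Particle Gibbs with ancestor sampling,'' \emph{Journal of Machine Learning Research}, vol.~15, pp. 2145--2184, 2014.

\bibitem{KuhnL}
E.~Kuhn and M.~Lavielle, ``Coupling a stochastic approximation version of EM with an MCMC procedure,'' \emph{ESAIM: Probability and Statistics}, vol.~8, pp. 115--131, 2004.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{NH}
R.~M. Neal and G.~E. Hinton, ``A view of the EM algorithm that justifies incremental, sparse, and other variants,'' in \emph{Learning in Graphical Models}, M.~I. Jordan, Ed. Kluwer, 1998, pp. 355--368.

\bibitem{LDM}
F.~Lindsten, R.~Douc, and E.~Moulines, ``Uniform ergodicity of the particle Gibbs sampler,'' \emph{Scandinavian Journal of Statistics}, vol.~42, no.~3, pp. 775--797, 2015.

\bibitem{BMP}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

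\bibitem{DLM}
B.~Delyon, M.~Lavielle, and E.~Moulines, ``Convergence of a stochastic approximation version of the EM algorithm,'' \emph{The Annals of Statistics}, vol.~27, no.~1, pp. 94--128, 1999.

\bibitem{KMMW}
B.~Karimi, B.~Miasojedow, E.~Moulines, and H.-T. Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' in \emph{Proc. Conference on Learning Theory (COLT)}, 2019, arXiv:1902.00629.

\bibitem{GKDG}
S.~Gruffaz, K.~Kim, A.~O. Durmus, and J.~R. Gardner, ``Stochastic approximation with biased MCMC for expectation maximization,'' in \emph{Proc. International Conference on Artificial Intelligence and Statistics (AISTATS)}, 2024, arXiv:2402.17870.

\bibitem{CJLMO}
G.~Cardoso, Y.~Janati El~Idrissi, S.~Le~Corff, E.~Moulines, and J.~Olsson, ``State and parameter learning with PaRIS particle Gibbs,'' arXiv:2301.00900, 2023.

\bibitem{Mairal}
J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \emph{Advances in Neural Information Processing Systems (NIPS) 26}, 2013, arXiv:1306.4650.

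\bibitem{Lyu}
H.~Lyu, ``Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates,'' arXiv:2201.01652, 2022.

\bibitem{BC}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' \emph{SIAM Journal on Control and Optimization}, vol.~62, no.~1, 2024.

\bibitem{Chandak}
S.~Chandak, ``$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation,'' arXiv:2504.19375, 2025.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM Journal on Optimization}, vol.~10, no.~3, pp. 627--642, 2000.

\bibitem{ADH}
C.~Andrieu, A.~Doucet, and R.~Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{Journal of the Royal Statistical Society: Series B}, vol.~72, no.~3, pp. 269--342, 2010.

\bibitem{CS}
N.~Chopin and S.~S. Singh, ``On particle Gibbs sampling,'' \emph{Bernoulli}, vol.~21, no.~3, pp. 1855--1883, 2015.

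\end{thebibliography}

\end{document}
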